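\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\fopt}{f^{\star}}
\newcommand{\ts}{\theta_{\star}}
\newcommand{\Var}{\mathrm{Var}}

\title{Exact Iteration-Complexity of Alternating Minimization\\
for Any Number of Blocks and Any Fixed Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

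\begin{document}
\maketitle

\begin{abstract}
We determine the smallest worst-case primal error that block minimization algorithms can achieve in linearly coupled convex optimization.
The result holds for any number of blocks, any coupling matrices, and any finite schedule fixed in advance, whether sequential, parallel, delayed or decentralized.
The best dimension-free error bound is the value of one explicit semidefinite program.
Its feasible points are proximal algorithms with fixed coefficients that output a weighted average.
Its dual gives a lower bound with the same constant for all randomized methods, even those that use arbitrary convex prox-functions and exponentially many block minimizations per step.
Thus weighted averaging is an exactly optimal way to recover primal solutions, and finding the best splitting method is a convex problem.
We solve this problem in closed form for two blocks and for parallel resource sharing.
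We also show that the cyclic order is asymptotically the best schedule for resource sharing, and we bound the complexity of consensus optimization from both sides on every network.

\medskip\noindent\textbf{Keywords} Alternating minimization algorithm $\cdot$ primal solution recovery $\cdot$ weighted averaging $\cdot$ exact oracle complexity $\cdot$ semidefinite programming
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper finds the best possible accuracy of alternating minimization-type algorithms for the separable convex program
\begin{equation}\label{eq:prob}
\fopt:=\min_{x=(x_1,\dots,x_m)}\Big\{f(x):=\sum_{i=1}^m f_i(x_i)\ :\ Ax:=\sum_{i=1}^m A_ix_i=c\Big\},
\end{equation}
where each $f_i$ is proper, closed and convex, and may include a set constraint.
The template contains the two-block problems treated by Tseng's alternating minimization algorithm (AMA) \cite{Tseng} and by ADMM, as well as resource sharing and consensus optimization over networks.

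A typical algorithm for \eqref{eq:prob} minimizes one block at a time and averages the minimizers.
For $m=2$, Tran-Dinh \cite{TranDinh} combined accelerated AMA \cite{Goldstein} with prox-function smoothing and a weighted averaging rule.
He gave $\mathcal{O}(1/k)$ bounds on the objective residual and the feasibility gap, and $\mathcal{O}(1/k^2)$ bounds when one block is strongly convex.
He described these as optimal for first-order black-box models.
However, a block minimization with a freely chosen prox-function is much stronger than a gradient evaluation.
It is natural to ask how small the error can really be, whether averaging is the best way to build the primal solution, and which weights should be used.
For $m\geq3$ the answers must also depend on the order of the updates and on what each update knows.
Here even convergence is delicate \cite{CHYY}.

Two lines of work address parts of these questions.
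The first gives lower bounds up to constant or logarithmic factors, for proximal oracles \cite{WS}, matrix--vector oracles \cite{OX}, distributed methods \cite{AS,Scaman}, and general dependency graphs \cite{WWSMS}.
The second uses performance estimation \cite{DTeb} to obtain exact constants.
Exactly optimal methods are known for one smooth function \cite{KF,Drori,GJP}, for composite minimization \cite{JDR}, for fixed-point residuals \cite{PR}, and for the KKT residual of linearized ADMM under a span assumption \cite{CSYZZ}.
The optimal leading constant for the distance to the solution, with two proximal oracles and one strongly convex term, is given in \cite{CJRA}.
Each of these settings has its own lower-bound construction.
Semidefinite programming can analyze a given splitting method \cite{RTBG} and design stationary ones \cite{BB}, but optimizing over general step coefficients is usually posed as a nonconvex problem \cite{DVR}, and it says nothing about other algorithms.

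Our approach treats the averaging weights as the main unknowns.
We parametrize a method so that its convergence proof is an inequality which is jointly convex in the weights and the step coefficients.
When this inequality is infeasible, duality produces a family of orthogonal projections, one for each step, which describes how much of the solution that step can see.
We turn this family into convex sets on which every method can do no better than average the visible points.

\paragraph{Contributions:}
We measure accuracy by $\Ec_R(\xbar):=f(\xbar)-\fopt+R\norm{A\xbar-c}$ for a given $R>0$, and $D$ bounds the initial distance to a solution.
\begin{itemize}
\item[a)] For every coupling and every schedule, the dimension-free minimax error is exactly $\ts DR$, where $\ts^2$ is the value of a semidefinite program.
A proximal method with weighted averaging comes arbitrarily close to it, and no randomized method improves on it (Theorems~\ref{th:upper} and~\ref{th:lower}).
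The same theorems cover strongly convex blocks and quadratic couplings.
\item[b)] For sequential schedules, $\ts$ is the least possible maximum norm of the tails of one weighted sum of matrices, and the method needs only two running sums.
For parallel schedules, uniform weights are exactly optimal and the error is exactly proportional to $1/K$ after $K$ rounds (Theorems~\ref{th:seq} and~\ref{th:par}).
\item[c)] We evaluate the minimax error in the cases below, and bound it on every network (Section~\ref{sec:appl}).
\end{itemize}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Problem & Schedule & Minimax error\\
\hline
two blocks & $T$ alternating steps & $DR/(T-1)$\\
two blocks, one $\mu$-strongly convex & $T$ alternating steps & $\frac{R^2}{2\mu}\tan^2\frac{\pi}{2T}$\\
$m$ blocks, $\sum_ix_i=c$ & $K$ parallel rounds & $\sqrt m\,DR/(2K)$\\
$m$ blocks, $\sum_ix_i=c$ & best with $T$ steps, $T\to\infty$ & $\sim\sqrt{m(m^2-1)/12}\;DR/T$\\
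\hline
\end{tabular}
\end{center}

Three comments are in order.
First, the orders $1/T$ and $1/T^2$ are known. The main result is the exact characterization in a).
Second, several tools come from earlier work.
Our schedules are the oracle graphs of \cite{WWSMS}.
Drori and Taylor \cite{DT} read step coefficients off the multipliers of orthogonality constraints in unconstrained minimization.
Hiding directions by random rotations and decreasing offsets is a standard device \cite{Nem,WS}.
Third, the schedule and its length are fixed in advance, so random or adaptive selection of blocks is outside our scope.

\paragraph{Paper organization:}
Section~\ref{sec:frame} sets up the model.
Sections~\ref{sec:alg} and~\ref{sec:lower} contain the algorithm and the matching lower bound.
Section~\ref{sec:sched} treats sequential and parallel schedules, and Section~\ref{sec:appl} gives the applications.
Section~\ref{sec:concl} concludes, and the appendix constructs the hard instances.

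\section{Block minimization framework and weighted averaging}\label{sec:frame}
We first describe the admissible methods, then the estimate they should satisfy, and finally the constant that governs it.

\subsection{Oracles, schedules and methods}
We let $x_i\in\R^{p_i\times n}$.
Problem \eqref{eq:prob} with given matrices is the case $n=1$, and for larger $n$ the same matrices act on every column.
A guarantee is \emph{dimension-free} if it holds for all $n$.
When $p_i=1$, the blocks are simply vectors of arbitrary dimension.
We write $\norm{\cdot}$ for the Frobenius norm, $\norm{\cdot}_2$ for the spectral norm, and $\iota_{\Cc}$ for the indicator function of a set $\Cc$.

Block $i$ holds a function $\varphi_i$, and $\varphi(x):=\sum_i\varphi_i(x_i)$.
A \emph{call} to this block submits any proper, closed, convex function $\psi$.
The oracle returns some
\[
x_i\in\arg\min\{\varphi_i+\psi\}
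\]
together with $\varphi_i(x_i)$, or reports that no minimizer with finite value exists.
This includes proximal, Bregman, variable-metric and augmented Lagrangian steps, function evaluations, and the sharp-operators of \cite{TranDinh}.
A guarantee must hold whichever minimizers are returned.

\begin{definition}\label{de:method}
A \emph{schedule} is a partially ordered set $(\Tc,\leq)$ of $T$ steps, with a block $i(t)$ assigned to each step $t$, such that every $\Tc_i:=\{t:i(t)=i\}$ is nonempty and totally ordered.
In a \emph{method with budget $J$}, step $t$ sees a shared random seed and everything computed at the steps $s<t$.
It then makes at most $J$ adaptively chosen calls to block $i(t)$.
The output $\xbar$ is an arbitrary function of the seed and of all the answers.
All rules are assumed measurable.
\end{definition}

A total order describes a Gauss--Seidel method.
Incomparable steps describe parallel updates, delays, or distant nodes of a network.

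\subsection{The primal estimate}
Fix matrices $M=[M_1,\dots,M_m]$ and $S=[S_1^{\top},\dots,S_m^{\top}]^{\top}$, where $M_i$ has $p_i$ columns and $S_i\in\R^{p_i\times q}$.
We look for the smallest $\kappa$ for which a method can guarantee
\begin{equation}\label{eq:est}
\varphi(\xbar)+\tfrac12\norm{M\xbar}^2\leq\varphi(S\xi)+\tfrac{\kappa}{2}\norm{\xi}^2\qquad\text{for all }\xi\in\R^{q\times n}.
\end{equation}

\begin{assumption}\label{as:A1}
Each $\varphi_i$ is proper, closed and convex, and each $S_i$ is nonzero.
\end{assumption}
This assumption is in force throughout.
To connect \eqref{eq:est} with \eqref{eq:prob}, move the origin to a starting point that satisfies the linear constraint, so that $c=0$.
Take $M=A$ and any $S$ whose range is $\ker A$.
Suppose that \eqref{eq:prob} has a solution $S\xi$ with $\norm{\xi}\leq D$.
If $S$ has orthonormal columns, $D$ is a bound on the initial distance.
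For $\varphi=f/\rho$, estimate \eqref{eq:est} gives $f(\xbar)-\fopt+\frac\rho2\norm{A\xbar}^2\leq\frac{\rho\kappa}2D^2$.
Since $Rr\leq\frac\rho2r^2+\frac{R^2}{2\rho}$, the choice $\rho=R/(\sqrt\kappa D)$ yields
\begin{equation}\label{eq:ER}
\Ec_R(\xbar)\leq\sqrt\kappa\,DR.
\end{equation}
If $\lambda^{\star}$ is a Lagrange multiplier, then $f(\xbar)-\fopt\geq-\norm{\lambda^{\star}}\norm{A\xbar-c}$.
Hence, for $R\geq2\norm{\lambda^{\star}}$, we have $|f(\xbar)-\fopt|\leq\Ec_R(\xbar)$ and $\norm{A\xbar-c}\leq2\Ec_R(\xbar)/R$.
So $\Ec_R$ controls both criteria of \cite{TranDinh}.

\begin{definition}\label{de:minimax}
The \emph{minimax error} of a schedule on a class of problems is the infimum of the numbers $\varepsilon$ with the following property.
There is a budget $J$ such that, for every $n$, some method achieves $\Ec_R(\xbar)\leq\varepsilon$ with probability at least $1/2$ on each problem of the class.
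\end{definition}

\subsection{The primal weighted average}
The set of averaging weights is
\[
\Wc:=\Big\{w\in\R_+^{\Tc}:\ \sum_{t\in\Tc_i}w_t=1\ \text{ for }i=1,\dots,m\Big\}.
\]
If step $t$ produces the point $x^t$, the weighted average is $\xbar_i:=\sum_{t\in\Tc_i}w_tx^t$.

A \emph{monotone family} $\Pi=(\Pi_t)_{t\in\Tc}$ consists of orthogonal projections on some $\R^d$ such that $\Pi_s\Pi_t=\Pi_s$ whenever $s\leq t$.
Projections of incomparable steps need not commute.
With $G_i:=M_iS_i$, define
\begin{equation}\label{eq:theta}
V(w):=\sup_{\Pi,\ \norm{\Xi}=1}\Big\Vert\sum_{t\in\Tc}w_t\,G_{i(t)}\,\Xi\,\Pi_t\Big\Vert,
\qquad \ts:=\min_{w\in\Wc}V(w).
\end{equation}
The supremum is over all $d$, all monotone families on $\R^d$, and $\Xi\in\R^{q\times d}$.
The minimum is attained because $V$ is a finite seminorm.
We will show that $\ts^2$ is the threshold for \eqref{eq:est}.

\section{The optimal weighted averaging algorithm}\label{sec:alg}
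Let $H=(H_{ts})_{t,s\in\Tc}$ be a block matrix with $H_{ts}\in\R^{p_{i(t)}\times p_{i(s)}}$.
We call $H$ \emph{causal} if $H_{ts}=0$ unless $s\leq t$.
Let $\hat S$ be the block column with entries $S_{i(t)}$, and let $M_w$ be the block row with entries $w_tM_{i(t)}$.
Consider the linear matrix inequality in $(w,H,\kappa)$
\begin{equation}\label{eq:lmi}
\begin{bmatrix}H+H^{\top}&-H^{\top}\hat S&M_w^{\top}\\-\hat S^{\top}H&\kappa I&0\\M_w&0&I\end{bmatrix}\succ0,
\qquad w\in\Wc,\quad H\text{ causal}.
\end{equation}
By a Schur complement, the matrix is positive definite if and only if, for some $\epsilon_0>0$,
\begin{equation}\label{eq:quad}
\norm{M_wX}^2+\epsilon_0\big(\norm{X}^2+\norm{\Xi}^2\big)\leq\kappa\norm{\Xi}^2+2\ip{HX,X-\hat S\Xi}
\end{equation}
for all vectors $X=(X_t)_{t\in\Tc}$ and $\Xi$.
Summing over columns extends \eqref{eq:quad} to matrices $X,\Xi$ with any number of columns.

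The next lemma identifies the infimum of $\kappa$ in \eqref{eq:lmi} and provides a dual certificate.

\begin{lemma}\label{le:dual}
\emph{(a)} For every $\kappa>\ts^2$, the system \eqref{eq:lmi} has a solution with all $w_t>0$.
For $\kappa\leq\ts^2$ it has no solution.

\emph{(b)} There are a monotone family $\Pi$ and a matrix $\Xi$ with $\norm{\Xi}=1$ such that
\[
\Big\Vert\sum_tw_tG_{i(t)}\Xi\Pi_t\Big\Vert\geq\ts\qquad\text{for all }w\in\Wc.
\]
\end{lemma}

\begin{proof}
Let $(w,H,\kappa)$ solve \eqref{eq:lmi}.
Given $\Pi$ and $\Xi$, put $X_t:=S_{i(t)}\Xi\Pi_t$.
For $s\leq t$ we have $(\Pi_t-I)\Pi_s=0$, and hence
\begin{equation}\label{eq:orth}
(X_t-S_{i(t)}\Xi)X_s^{\top}=0\qquad(s\leq t).
\end{equation}
The last term of \eqref{eq:quad} therefore vanishes, and $\ts^2\leq V(w)^2\leq\kappa$.
The set of feasible $\kappa$ is open, so $\kappa>\ts^2$.

Now suppose that \eqref{eq:lmi} has no solution for a given $\kappa$.
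For $Y=[X^{\top},\Xi^{\top}]^{\top}$ and $\Gamma=YY^{\top}$, let
\[
L(\Gamma;w,H):=\norm{M_wX}^2-\kappa\norm{\Xi}^2-2\ip{HX,X-\hat S\Xi}.
\]
This function is linear in $\Gamma$ and convex in $(w,H)$.
Let $\Gamma$ range over the compact convex set of positive semidefinite matrices of trace one.
Infeasibility means that $\max_{\Gamma}L\geq0$ for every $w\in\Wc$ and every causal $H$.
By the minimax theorem \cite{Sion}, a single $\Gamma$ satisfies $L(\Gamma;w,H)\geq0$ for all such $(w,H)$.
Factor it as above.
Since $L$ is affine in the free matrices $H_{ts}$ with $s\leq t$, their coefficients vanish, which is \eqref{eq:orth}.

Let $\Pi_t$ be the projection onto the span of the rows of all $X_s$ with $s\leq t$.
This family is monotone, and \eqref{eq:orth} gives $X_t=X_t\Pi_t=S_{i(t)}\Xi\Pi_t$.
In particular $\Xi\neq0$, because $\Gamma\neq0$.
The inequality $L\geq0$ now reads
\[
\Big\Vert\sum_tw_tG_{i(t)}\Xi\Pi_t\Big\Vert^2\geq\kappa\norm{\Xi}^2\qquad\text{for all }w\in\Wc.
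\]
Thus $\kappa\leq\ts^2$, so \eqref{eq:lmi} is solvable for every larger $\kappa$.
The inequality is strict, so $w$ can be perturbed to have positive entries.
This proves (a).
Taking $\kappa=\ts^2$ in the last display and normalizing $\Xi$ proves (b).
\end{proof}

Every solution of \eqref{eq:lmi} with positive weights defines a method, which is stated as Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{(\textit{Block minimization with optimal weighted averaging})}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:}
\STATE \quad 1. Fix $\kappa>\ts^2$ and a solution $(w,H)$ of \eqref{eq:lmi} with $w>0$. Set $\xbar:=0$.
\FOR{each $t\in\Tc$, once all steps $s<t$ are finished}
\STATE 2. Form $b^t:=\sum_{s<t}H_{ts}x^s$.
\STATE 3. Find $x^t$ such that $0\in w_t\partial\varphi_{i(t)}(x^t)+H_{tt}x^t+b^t$.
\STATE 4. Update $\xbar_{i(t)}:=\xbar_{i(t)}+w_tx^t$.
\ENDFOR
\STATE \textbf{Output:} $\xbar=(\xbar_1,\dots,\xbar_m)$.
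\end{algorithmic}
\end{algorithm}

Step 1 depends on neither $\varphi$ nor $n$.
By \eqref{eq:lmi} we have $H_{tt}+H_{tt}^{\top}\succ0$, so Step 3 has a unique solution.
If $H_{tt}$ is symmetric, this step is a single call.
In particular, it is one ordinary proximal step when $p_{i(t)}=1$.

\begin{theorem}\label{th:upper}
For every $n$, every $\varphi$ and every $\xi\in\R^{q\times n}$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:strong}
\sum_{t\in\Tc}w_t\varphi_{i(t)}(x^t)+\tfrac12\norm{M\xbar}^2\leq\varphi(S\xi)+\tfrac\kappa2\norm{\xi}^2.
\end{equation}
Moreover, for every $\kappa>\ts^2$, estimate \eqref{eq:est} is guaranteed by a deterministic method whose budget $J$ does not depend on $n$.
If all $p_i=1$, one can take $J=1$.
\end{theorem}

\begin{proof}
Let $X:=(x^t)_{t\in\Tc}$, and choose $y^t\in\partial\varphi_{i(t)}(x^t)$ with $w_ty^t=-(HX)_t$.
The weights of each block sum to one, so the subgradient inequality gives
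\[
\sum_tw_t\varphi_{i(t)}(x^t)-\varphi(S\xi)\leq\sum_tw_t\ip{y^t,x^t-S_{i(t)}\xi}=-\ip{HX,X-\hat S\xi}.
\]
Since $M_wX=M\xbar$, inequality \eqref{eq:quad} yields \eqref{eq:strong}.
Jensen's inequality then gives \eqref{eq:est}.

It remains to implement Step 3 with finitely many calls when $H_{tt}$ is not symmetric.
Choose $\gamma>0$ with $\beta:=\norm{I-\gamma H_{tt}}_2<1$.
Starting from $z^0=0$, iterate
\[
z^{j+1}:=\mathrm{prox}_{\gamma w_t\varphi_{i(t)}}\big(z^j-\gamma(H_{tt}z^j+b^t)\big),
\]
and put $x^t:=z^J$.
This map is a $\beta$-contraction, so $\norm{z^j-z^{\circ}}\leq\beta^j\norm{z^{\circ}}$, where $z^{\circ}$ is the exact solution.
The last call gives $y^t\in\partial\varphi_{i(t)}(x^t)$ with
\[
e^t:=w_ty^t+(HX)_t=(\gamma^{-1}I-H_{tt})(z^{J-1}-z^J),
\qquad\norm{e^t}\leq\frac{2\beta^J}{\gamma(1-\beta^J)}\norm{x^t}.
\]
The argument above acquires the extra term $\sum_t\ip{e^t,x^t-S_{i(t)}\xi}$.
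For $J$ large enough, independently of $\varphi$ and $n$, this term is at most $\frac{\epsilon_0}2(\norm{X}^2+\norm{\xi}^2)$.
It is therefore absorbed by the slack in \eqref{eq:quad}.
\end{proof}

\begin{remark}\label{re:image}
Methods of ADMM type work with the images $A_ix_i$.
Suppose that the $f_i$ have bounded sublevel sets.
Then $\tilde f_i(z):=\min\{f_i(x_i):A_ix_i=z\}$ is proper, closed and convex, and \eqref{eq:prob} becomes $\min\{\sum_i\tilde f_i(z_i):\sum_iz_i=c\}$.
This form has $p_i=1$, and a proximal step on $\tilde f_i$ is an augmented Lagrangian step on $f_i$.
By \eqref{eq:strong}, averaging the minimizers $x_i$ with the same weights gives the same bound in the original variables.
\end{remark}

\section{The matching lower bound}\label{sec:lower}
The following lemma shows that every monotone family can be enforced against every method.
Its proof is in Appendix~\ref{app:hide}.

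\begin{lemma}\label{le:hide}
Let $\Pi$ be a monotone family on $\R^d$, let $\Xi\in\R^{q\times d}$, and let $\eta\in(0,1)$.
There is a constant $C$ such that, for all $J\geq1$ and $n\geq C\log(2J)$, one can draw at random
\begin{itemize}
\item a matrix $U\in\R^{d\times n}$ with orthonormal rows,
\item a matrix $\xi\in\R^{q\times n}$ with $\norm{\xi}^2=\norm{\Xi}^2+\eta^2$, and
\item compact convex sets $\Cc_i$ with $S_i\xi\in\mathrm{int}\,\Cc_i$, together with oracles for $\varphi_i=\iota_{\Cc_i}$,
\end{itemize}
with the following property.
For every method with budget $J$, with probability at least $1-\eta$, either $\varphi(\xbar)=+\infty$ or there is $w\in\Wc$ such that
\[
\Big\Vert\xbar_i-\sum_{t\in\Tc_i}w_tS_i\Xi\Pi_tU\Big\Vert\leq\eta,\qquad i=1,\dots,m.
\]
\end{lemma}

\begin{theorem}\label{th:lower}
Let $0\leq\kappa<\ts^2$, $D>0$ and $\eta_0\in(0,1)$.
There is a constant $C$ such that, for all $J\geq1$ and $n\geq C\log(2J)$, there is a distribution over compact convex sets $\Cc_i$, oracles for $\varphi_i=\iota_{\Cc_i}$, and points $\xi$ with $\norm{\xi}=D$ and $S_i\xi\in\mathrm{int}\,\Cc_i$, on which every method with budget $J$ has
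\[
\varphi(\xbar)+\tfrac12\norm{M\xbar}^2>\varphi(S\xi)+\tfrac\kappa2\norm{\xi}^2
\]
with probability at least $1-\eta_0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:hide} to the pair $(\Pi,\Xi)$ of Lemma~\ref{le:dual}(b), with $\eta\leq\eta_0$.
We have $\varphi(S\xi)=0$.
On the event of that lemma, either $\varphi(\xbar)=+\infty$, or $\varphi(\xbar)=0$ and
\[
\norm{M\xbar}\geq\Big\Vert\sum_tw_tG_{i(t)}\Xi\Pi_tU\Big\Vert-\eta\sum_i\norm{M_i}_2\geq\ts-\eta\sum_i\norm{M_i}_2.
\]
For small $\eta$ the right-hand side exceeds $\sqrt{\kappa(1+\eta^2)}=\sqrt\kappa\norm{\xi}$.
Finally, rescale the sets and $\xi$ so that $\norm{\xi}=D$.
\end{proof}

\begin{corollary}\label{co:exact}
Let $c=0$, $M=A$ and $\mathrm{range}(S)=\ker A$.
On the class of problems \eqref{eq:prob} that have a solution $S\xi$ with $\norm{\xi}\leq D$, the minimax error of any schedule is exactly $\ts DR$.
\end{corollary}

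\begin{proof}
The upper bound follows from Theorem~\ref{th:upper} and \eqref{eq:ER}.
For the lower bound, take $f=\varphi$ from Theorem~\ref{th:lower}, with $\eta_0<1/2$.
Then $S\xi$ is a solution, $\fopt=0$, and $\Ec_R(\xbar)>\sqrt\kappa DR$ with probability greater than $1/2$.
By averaging, this holds on some fixed instance.
Let $\kappa\uparrow\ts^2$.
If $\ts=0$, the lower bound follows from the instance $f=0$.
\end{proof}

\begin{remark}
The hard instances have bounded domains, satisfy the Slater condition, and admit the multiplier $\lambda^{\star}=0$.
The budget may be exponential in $n$.
Thus, when all $p_i=1$, one Euclidean proximal call per step is as good in the worst case as exponentially many calls with arbitrary prox-functions.
\end{remark}

\section{Sequential and parallel schedules}\label{sec:sched}
For the two classical types of schedule, \eqref{eq:theta} simplifies.
A set $\Uc\subseteq\Tc$ is an \emph{upper set} if $s\in\Uc$ and $s\leq t$ imply $t\in\Uc$.
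Taking $d=1$ and $\Pi_t=\mathbf 1_{\Uc}(t)$ gives, for every schedule,
\begin{equation}\label{eq:cut}
V(w)\geq\Big\Vert\sum_{t\in\Uc}w_tG_{i(t)}\Big\Vert_2\qquad\text{for every upper set }\Uc.
\end{equation}
For a total order this bound is tight, in analogy with Arveson's distance formula \cite{Arveson}.

\begin{theorem}\label{th:seq}
Let $\Tc=\{1<\dots<T\}$ and $W_t:=\sum_{s>t}w_sG_{i(s)}$. Then
\begin{equation}\label{eq:stair}
\ts=\min_{w\in\Wc}\ \max_{0\leq t<T}\norm{W_t}_2.
\end{equation}
Suppose further that $w\in\Wc$ is positive, each $S_i$ has full row rank, $\kappa\geq\max_t\norm{W_t}_2^2$, and each $N_t:=\kappa I-W_t^{\top}W_{t-1}$ satisfies $N_t+N_t^{\top}\succ0$.
Starting from $r^0=0$ and $\ell^0=0$, and writing $i=i(t)$, define
\begin{equation}\label{eq:rec}
\left\{\begin{array}{l}
N_t\xi^t+w_tS_i^{\top}y^t=W_t^{\top}r^{t-1}-\ell^{t-1},\qquad x^t=S_i\xi^t,\quad y^t\in\partial\varphi_i(x^t),\\[0.5ex]
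r^t:=r^{t-1}+w_tM_ix^t,\qquad \ell^t:=\ell^{t-1}+w_tS_i^{\top}y^t.
\end{array}\right.
\end{equation}
Then the recursion is well defined and satisfies \eqref{eq:strong}.
\end{theorem}

\begin{proof}
With $\Pi_0:=0$, summation by parts gives
\[
\sum_tw_tG_{i(t)}\Xi\Pi_t=\sum_tW_{t-1}\Xi(\Pi_t-\Pi_{t-1}).
\]
The differences $\Pi_t-\Pi_{t-1}$ are mutually orthogonal projections, so $V(w)\leq\max_t\norm{W_t}_2$.
The reverse inequality is \eqref{eq:cut}.

The first line of \eqref{eq:rec} is solvable, because $N_t+w_t\partial(\varphi_i\circ S_i)$ is maximal and strongly monotone, and $\partial(\varphi_i\circ S_i)=S_i^{\top}\partial\varphi_i(S_i\,\cdot)$.
Consider the concave quadratics
\[
\Phi_t(\xi):=\sum_{s\leq t}w_s\ip{y^s,x^s-S_{i(s)}\xi}+\tfrac12\norm{r^t+W_t\xi}^2-\tfrac\kappa2\norm{\xi}^2.
\]
We have $r^t+W_t\xi^t=r^{t-1}+W_{t-1}\xi^t$.
Hence $\Phi_t(\xi^t)=\Phi_{t-1}(\xi^t)$, and \eqref{eq:rec} says that $\nabla\Phi_t(\xi^t)=0$.
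Since $\Phi_0\leq0$, induction gives $\Phi_T\leq0$.
As $W_T=0$ and $r^T=M\xbar$, the subgradient inequality yields \eqref{eq:strong}.
\end{proof}

The condition on $N_t$ is mild, since
\begin{equation}\label{eq:N}
N_t+N_t^{\top}=(\kappa I-W_t^{\top}W_t)+(\kappa I-W_{t-1}^{\top}W_{t-1})+w_t^2G_{i(t)}^{\top}G_{i(t)}.
\end{equation}

Formula \eqref{eq:stair} has a geometric reading.
Let $a_i$ be the weight that block $i$ has not yet used.
The vector $a$ descends from $(1,\dots,1)$ to $0$ along a \emph{staircase} whose $t$-th move lowers coordinate $i(t)$.
Then $\ts$ is the smallest $\theta$ for which such a staircase fits in the convex set $\{a:\norm{\sum_ia_iG_i}_2\leq\theta\}$.

The \emph{parallel schedule} with $K$ rounds has the steps $(i,k)$ for $1\leq i\leq m$ and $1\leq k\leq K$, where $(j,l)<(i,k)$ if and only if $l<k$.
Write $\ts(K)$ for its constant.

\begin{theorem}\label{th:par}
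Suppose that $MS=0$, as in Corollary~\ref{co:exact}.
Then $\ts(K)=\ts(1)/K$, and the uniform weights $w_{ik}=1/K$ are optimal.
\end{theorem}

\begin{proof}
Given a monotone family, let $\Lambda_k$ be the projection onto the sum of the ranges of $\Pi_{1k},\dots,\Pi_{mk}$.
Put $\Lambda_0:=0$ and $\Delta_k:=\Lambda_k-\Lambda_{k-1}$.
Each $\Pi_{ik}-\Lambda_{k-1}$ is a projection whose range lies in that of $\Delta_k$.
Since $\sum_iG_i=0$,
\[
\sum_{i,k}G_i\Xi\Pi_{ik}=\sum_k\Big[\sum_iG_i(\Xi\Delta_k)(\Pi_{ik}-\Lambda_{k-1})\Big].
\]
The brackets are mutually orthogonal, and the $k$-th has norm at most $\ts(1)\norm{\Xi\Delta_k}$.
So the uniform weights give $V(w)\leq\ts(1)/K$.

Conversely, fix $w\in\Wc$, projections $P_1,\dots,P_m$, and $\Xi$ with $\norm{\Xi}=1$.
For each $k$ consider two monotone families.
Both equal $0$ before round $k$ and $I$ after it.
In round $k$, one equals $(P_i)$ and the other equals $(I-P_i)$.
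Subtracting the two sums in \eqref{eq:theta} gives
\[
\Big\Vert\sum_iw_{ik}G_i\Xi(2P_i-I)\Big\Vert\leq2V(w).
\]
Summing over $k$ and using $\sum_iG_i=0$, we obtain $\norm{\sum_iG_i\Xi P_i}\leq KV(w)$.
Hence $\ts(1)\leq KV(w)$.
\end{proof}

\section{Application to two-block, sharing and network problems}\label{sec:appl}
All problems in this section have $p_i=1$, so each step is a single proximal call.

\subsection{Two blocks}
As in Remark~\ref{re:image}, the problem $\min\{g(u)+h(v):Au+Bv=c\}$ of \cite{TranDinh} becomes
\[
\min\{f_1(x_1)+f_2(x_2):x_1-x_2=0\}
\]
in the variables $x_1=Au$ and $x_2=c-Bv$.
If $g$ is $\mu_g$-strongly convex, then $g-\frac\mu2\norm{A\,\cdot}^2$ is convex and $f_1$ is $\mu$-strongly convex for $\mu=\mu_g/\norm{A}_2^2$.

\begin{corollary}\label{co:two}
Consider $T\geq2$ alternating steps, starting with block $1$.

\emph{(a)} On the problems that have a solution with $\norm{x_1^{\star}}\leq D$, the minimax error is $DR/(T-1)$.

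\emph{(b)} On the solvable problems in which $f_1$ is $\mu$-strongly convex, the minimax error is $\frac{R^2}{2\mu}\tan^2\frac{\pi}{2T}$.

\noindent Both values are attained by \eqref{eq:rec}.
\end{corollary}

\begin{proof}
In both parts $S=(1,1)^{\top}$.
By \eqref{eq:N}, the scalars $N_t$ are positive whenever $w>0$ and $\kappa\geq\max_t\norm{W_t}_2^2$.

(a) Here $M=(1,-1)$, $W_0=W_T=0$ and $w_t=|W_t-W_{t-1}|$.
Hence $2=\sum_tw_t\leq2(T-1)\max_t|W_t|$, with equality for $w=(1,2,\dots,2,1)/(T-1)$.
Apply Theorem~\ref{th:seq} and Corollary~\ref{co:exact}.

(b) For $\omega\in(0,\pi/2)$, take $M_1=(1,\cot\omega)^{\top}$, $M_2=(0,-\cot\omega)^{\top}$, $\varphi_1=f_1/\mu-\frac12\norm{\cdot}^2$ and $\varphi_2=f_2/\mu$.
Then \eqref{eq:est} with $\kappa=1$ reads
\begin{equation}\label{eq:sc}
f(\xbar)+\tfrac\mu2\cot^2\!\omega\,\norm{\xbar_1-\xbar_2}^2\leq\fopt,
\end{equation}
which implies $\Ec_R(\xbar)\leq\frac{R^2}{2\mu}\tan^2\omega$.

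By \eqref{eq:stair}, $\ts\leq1$ if and only if a staircase fits in the ellipse $a_1^2+(a_1-a_2)^2\cot^2\omega\leq1$.
Write $a_1=\cos\alpha$ and $a_2\cos\omega=\cos\beta$, with $\alpha\in[0,\pi/2]$ and $\beta\in[\omega,\pi/2]$.
The ellipse becomes $\cos(\alpha+\omega)\leq\cos\beta\leq\cos(\alpha-\omega)$, that is, the strip $|\alpha-\beta|\leq\omega$.
The staircase runs from $(0,\omega)$ to $(\pi/2,\pi/2)$.
After $t$ moves both angles are at most $(t+1)\omega$, and one of them must equal $\pi/2$ after $T-1$ moves.
So $T\omega\geq\pi/2$ is necessary.

For $\omega=\pi/(2T)$, let move $t$ set its angle to $\min\{(t+1)\omega,\pi/2\}$.
This staircase stays in the strip.
Its weights are $2\sin\omega\sin t\omega$ for odd $t$ and $2\tan\omega\sin t\omega$ for even $t$, with the last one halved.
For odd $t<T$, \eqref{eq:N} gives $N_t/w_t\geq\sin t\omega/\sin\omega\geq1$, and $N_T=1\geq w_T$.
So the calls to $\varphi_1$ in \eqref{eq:rec} are calls to $f_1$ with a convex $\psi$.
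This proves the upper bound.

Now let $\omega<\pi/(2T)$, so that $\ts>1$.
Take $(\Pi,\Xi)$ from Lemma~\ref{le:dual}(b).
Put $\bar X_i(w):=\sum_{t\in\Tc_i}w_t\Xi\Pi_t$ and $r(w):=\norm{\bar X_1(w)-\bar X_2(w)}$.
Let $w^{\star}$ minimize $F:=\frac\mu2(\norm{\bar X_1}^2+r^2\cot^2\omega)$ over $\Wc$.
Since $F(w^{\star})>\frac\mu2\norm{\Xi}^2$ and $\norm{\bar X_1}\leq\norm{\Xi}$, we have $r(w^{\star})>0$.
Rescale $\Xi$ so that $r(w^{\star})=R\tan^2\omega/\mu$.
The convex function
\[
E(w):=\tfrac\mu2\big(\norm{\bar X_1(w)}^2-\norm{\Xi}^2\big)+R\,r(w)
\]
then has the same gradient as $F$ at $w^{\star}$.
Therefore
\[
\min_{\Wc}E=E(w^{\star})\geq R\,r(w^{\star})-\tfrac\mu2r(w^{\star})^2\cot^2\omega=\tfrac{R^2}{2\mu}\tan^2\omega.
\]
Apply Lemma~\ref{le:hide}, and take $f_1=\iota_{\Cc_1}+\frac\mu2\norm{\cdot}^2$ and $f_2=\iota_{\Cc_2}$.
A call to $f_1$ is a call to $\iota_{\Cc_1}$ with another convex $\psi$, and $\fopt\leq\frac\mu2\norm{\xi}^2$.
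So every method has $\Ec_R(\xbar)\geq\min_{\Wc}E-\mathcal O(\eta)$ with probability at least $1-\eta$.
Let $\eta\downarrow0$ and then $\omega\uparrow\pi/(2T)$.
\end{proof}

\begin{remark}
After $K$ full iterations we have $T=2K$, and \eqref{eq:sc} bounds the feasibility gap by $2\norm{\lambda^{\star}}\mu^{-1}\tan^2\frac{\pi}{4K}$.
The bound stated in \cite[Corollary~1]{TranDinh} for accelerated AMA, started at the zero multiplier, is asymptotically $64/\pi^2$ times larger.
\end{remark}

\subsection{Resource sharing and the best order of the blocks}
Consider the constraint $\sum_{i=1}^mx_i=c$ with $m\geq2$.
Let $S$ have orthonormal columns, so that $D$ bounds the Euclidean distance to a solution.
Put $\sigma_m:=\sqrt{m(m^2-1)/12}$.

\begin{corollary}\label{co:share}
\emph{(a)} The parallel schedule with $K$ rounds has $\ts=\sqrt m/(2K)$.

\emph{(b)} Every schedule with $T$ steps has $\ts\geq\sigma_m/T$.

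\emph{(c)} The cyclic sequential schedule with $T\geq m$ steps has $\ts\leq\sigma_m/(T-m+1)$.
\end{corollary}

\begin{proof}
(a) The rows $z_i:=G_i\Xi$ are arbitrary vectors with $\sum_iz_i=0$ and $\sum_i\norm{z_i}^2=1$.
For any projections $P_i$,
\[
\Big\Vert\sum_iz_iP_i\Big\Vert=\tfrac12\Big\Vert\sum_iz_i(2P_i-I)\Big\Vert\leq\tfrac12\sum_i\norm{z_i}\leq\tfrac12\sqrt m.
\]
Equality holds if the $z_i$ are equally spaced on a circle and each reflection $2P_i-I$ maps $z_i$ to $z_1$.
Now apply Theorem~\ref{th:par}.

(b) For $a\in\R^m$ we have $\norm{\sum_ia_iG_i}_2=\norm{b}$, where $b_i:=a_i-\frac1m\sum_ja_j$.
Take optimal weights and a linear extension of the schedule.
By \eqref{eq:cut}, the resulting staircase has $\norm{b}\leq\ts$ at all its corners.
Traverse it at unit speed, and put $\nu:=(m-1)/m$.

During a move of length $w_t$ in coordinate $i$, we have $\dot b_i=-\nu$ and $\dot b_j=1/m$ for $j\neq i$.
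Hence $c_t:=\norm{b}^2-b_i^2/\nu$ is constant, and
\[
\frac{d}{ds}\,\frac13\sum_jb_j^3=\frac{\norm{b}^2}{m}-b_i^2=\frac{c_t}{m}-\frac{m-2}{m-1}\,b_i^2.
\]
At one end of the move $|b_i|\geq\nu w_t/2$, so $c_t\leq\ts^2-\nu w_t^2/4$.
The mean of $b_i^2$ over the move is at least $\nu^2w_t^2/12$.
Therefore the move increases $\frac13\sum_jb_j^3$ by at most
\[
\frac{w_t}{m}\Big(\ts^2-\frac{m^2-1}{12m}\,w_t^2\Big).
\]
We have $b=0$ at both ends of the staircase, and $\sum_tw_t=m$.
Summing over $t$ gives
\[
m\ts^2\geq\frac{m^2-1}{12m}\sum_tw_t^3\geq\frac{m^2-1}{12m}\cdot\frac{m^3}{T^2},
\]
which is the claim.

(c) Let $N:=T-m+1$.
For $t\in\mathbb Z$, let $h_t$ be the projection of $1-t/N$ onto $[0,1]$, and take $w_t:=h_{t-m}-h_t$.
After step $t$, the unused weights are $h_t,\dots,h_{t-m+1}$ in some order.
They all equal $1$ for $t=0$ and $0$ for $t=T$.
Their pairwise differences are at most those of an arithmetic progression with step $1/N$.
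Hence $\norm{b}^2=\frac1m\sum_{i<j}(a_i-a_j)^2\leq\sigma_m^2/N^2$.
\end{proof}

Thus the cyclic order is asymptotically optimal among all fixed schedules.
For the same number of block minimizations, it beats the best parallel method by the asymptotic factor $\sqrt{3m^2/(m^2-1)}$.
For odd $m$ and $K=1$, the bound \eqref{eq:cut} gives only $\sqrt{(m^2-1)/(4m)}<\sqrt m/2$.
So non-commuting projections are really needed in \eqref{eq:theta}.

\subsection{Consensus over a network}
Let the blocks be the nodes of a connected graph with distance $\mathrm{dist}$ and diameter $\Delta\geq1$.
The schedule with $K$ rounds has the steps $(i,k)$, where $(j,l)\leq(i,k)$ if and only if $l+\mathrm{dist}(i,j)\leq k$.
The constraint is $x_1=\dots=x_m$.
We take $S_i=1$ and $A=M=m^{-1/2}(I-\frac1m\mathbf 1\mathbf 1^{\top})$.
Then $\norm{Mx}^2=\Var(x)$ is the variance of $x_i$ over a uniformly random node.

Let $v_1$ be the largest variance of a real $1$-Lipschitz function on the graph, which is the spread constant of \cite{ABS}.
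Let $v_\infty$ be the largest variance of a $1$-Lipschitz map into a Euclidean space, which is the maximum variance unfolding value of \cite{SBXD}, normalized by $m$.
The lower bounds of \cite{Scaman} use a specially chosen graph for each spectral gap.
The next result holds on every graph.

\begin{corollary}\label{co:net}
For every connected graph and every $K$,
\[
\frac{\sqrt{v_1}}{K+\Delta-1}\leq\ts\leq\frac{\sqrt{v_\infty}}{K},\qquad v_\infty=\mathcal O(v_1\log m).
\]
On an $n_1\times\dots\times n_r$ grid, which includes paths and hypercubes, $\lim_{K\to\infty}K\ts=\big(\sum_j(n_j^2-1)/12\big)^{1/2}$.
\end{corollary}

\begin{proof}
Given a monotone family, put $\Lambda_i:=\sum_k\Pi_{ik}$.
For adjacent $i,j$ we have $\Pi_{ik}\preceq\Pi_{j,k+1}$, so $\Lambda_i-\Lambda_j\preceq\Pi_{iK}-\Pi_{j1}\preceq I$.
By symmetry, $\norm{\Lambda_i-\Lambda_j}_2\leq1$.
Hence $i\mapsto\Xi\Lambda_i$ is $1$-Lipschitz, and uniform weights give $V(w)\leq\sqrt{v_\infty}/K$.

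The variance is convex, and the polytope of $1$-Lipschitz functions that vanish at a fixed node has integer vertices.
So $v_1=\Var(\tau)$ for some $1$-Lipschitz $\tau$ with values in $\{0,\dots,\Delta\}$.
The sets $\{(i,k):k+\tau_i>s\}$, for $s=1,\dots,K+\Delta-1$, are upper sets.
Sum \eqref{eq:cut} over them and put $u_i:=\sum_k(k-1)w_{ik}$.
This gives
\[
\norm{M(u+\tau)}\leq(K+\Delta-1)V(w).
\]
The same holds with $\Delta-\tau$ in place of $\tau$.
Subtracting the two vectors yields $\norm{M\tau}\leq(K+\Delta-1)V(w)$.

If $z$ is a $1$-Lipschitz Euclidean map and $g$ is a standard Gaussian vector, then
\[
\Var(z)=\mathbb E\,\Var(\ip{g,z})\leq v_1\,\mathbb E\max_{ij\text{ an edge}}\ip{g,z_i-z_j}^2=\mathcal O(v_1\log m).
\]
On a path with $n_j$ nodes, $\norm{z_i-z_l}\leq|i-l|$ gives $v_\infty\leq(n_j^2-1)/12$.
On a grid, the Efron--Stein inequality then gives $v_\infty\leq\sum_j(n_j^2-1)/12$.
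The sum of the coordinates attains this value, so $v_1=v_\infty$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
For every fixed schedule, one semidefinite program gives the best dimension-free primal guarantee, methods that approach it, and instances on which it cannot be improved.
In this sense nothing is lost by recovering the primal solution as a weighted average with weights chosen in advance.
Three questions remain open here: the exact complexity under random or adaptive selection of blocks, the complexity for a fixed small $n$, and the exact constant in Corollary~\ref{co:net} when $v_1<v_\infty$.

\appendix
\section{Appendix: The proof of Lemma~\ref{le:hide}}\label{app:hide}

\paragraph{The instance.}
Since every $S_i\neq0$, there is $\zeta\in\R^q$ with $\norm{\zeta}=\eta$ and $s_0:=\min_i\norm{S_i\zeta}>0$.
Put $L:=(\norm{\Xi}+1)\max_i\norm{S_i}_2$.
Choose $\epsilon>0$ so small that
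\[
(T+1)\epsilon\leq L\qquad\text{and}\qquad(T+2)\epsilon\,(1+L/s_0)\leq\eta,
\]
and let $\delta:=\epsilon/(2L)$.
Draw a uniformly random $(d+1)\times n$ matrix with orthonormal rows.
Let $U$ consist of its first $d$ rows, and let $e^{\top}$ be its last row.
Set $\xi:=\Xi U+\zeta e^{\top}$, so that $\norm{\xi}^2=\norm{\Xi}^2+\eta^2$.

Fix a block $i$ with steps $t_1<\dots<t_k$.
Define centers and radii by
\[
c_j:=S_i\Xi\Pi_{t_j}U\quad(j\leq k),\qquad c_{k+1}:=S_i\xi,\qquad\rho_j:=(k+2-j)\epsilon\quad(j\leq k+1).
\]
All centers, and all differences of two centers, have norm at most $L$.
Let $\Cc_i^j$ be the convex hull of the closed balls $B(c_l,\rho_l)$ with $l\leq j$, and put $\Cc_i:=\Cc_i^{k+1}$.
Then $S_i\xi\in\mathrm{int}\,\Cc_i$.

Given $\psi$, the oracle reports failure if $\min_{\Cc_i}\psi=+\infty$.
Otherwise it finds the smallest $l$ with $\min_{\Cc_i^l}\psi=\min_{\Cc_i}\psi$, and returns the least-norm minimizer of $\psi$ over $\Cc_i^l$.

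\paragraph{An ideal run.}
In the \emph{ideal run} of a method, the calls at step $t_j$ are answered by the same rule with $\Cc_i^j$ in place of $\Cc_i$.
The two rules give the same answer whenever
\begin{equation}\label{eq:same}
\min_{\Cc_i^j}\psi=\min_{\Cc_i}\psi.
\end{equation}
Since $\Pi_sU=\Pi_s\Pi_tU$ for $s\leq t$, everything computed at step $t$ of the ideal run is a function of the seed and of $\Pi_tU$.

Fix $t=t_j$ and one call at this step, and condition on the seed and on $\Pi_tU$.
Then $\psi$ and $\Cc_i^j$ are fixed.
The convex set $\mathcal K:=\{x:\psi(x)<\min_{\Cc_i^j}\psi\}$ is disjoint from $\Cc_i^j$.
If $\mathcal K$ is empty, \eqref{eq:same} holds.
Otherwise, there is a fixed $y$ with $\norm{y}=1$ such that
\[
\ip{y,x}\geq\sigma:=\max_{\Cc_i^j}\ip{y,\cdot}\qquad\text{for all }x\in\mathcal K.
\]

For $l>j$, the difference $c_l-c_j$ equals $S_i\Xi(\Pi_{t_l}-\Pi_t)U$ if $l\leq k$, and $S_i\Xi(I-\Pi_t)U+S_i\zeta e^{\top}$ if $l=k+1$.
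By rotational invariance, each of its rows is conditionally uniform on a centered sphere in the orthogonal complement of the rows of $\Pi_tU$.
This subspace has dimension at least $n-d$.
For a fixed vector $v$ and a uniform unit vector $u$ in a subspace of dimension $n'$, we have \cite[Lemma~2.2]{Ball}
\begin{equation}\label{eq:cap}
\mathbb P\big(|\ip{u,v}|>\delta\norm{v}\big)\leq2\exp(-n'\delta^2/2).
\end{equation}
Put $\pi_n:=2(\max_ip_i)\exp(-(n-d)\delta^2/2)$.
Apply \eqref{eq:cap} row by row and use the Cauchy--Schwarz inequality.
With probability at least $1-T\pi_n$, we get $|\ip{y,c_l-c_j}|\leq\delta L=\epsilon/2$ for all $l>j$.
In that case
\[
\ip{y,c_l}+\rho_l\leq\ip{y,c_j}+\rho_j-\epsilon/2<\sigma\qquad(l>j).
\]
So every point of $\Cc_i$ with $\ip{y,\cdot}\geq\sigma$ lies in $\Cc_i^j$.
It follows that $\Cc_i\cap\mathcal K=\emptyset$, which is \eqref{eq:same}.

There are at most $JT$ calls.
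With probability at least $1-JT^2\pi_n$, equality \eqref{eq:same} therefore holds at every call of the ideal run.
By induction along a linear extension of the schedule, the real run then coincides with the ideal run.

\paragraph{The output.}
The output of the ideal run is a function of the seed and of $U$.
Given these, $e$ is a uniform unit vector in a subspace of dimension $n-d$.
By \eqref{eq:cap}, with probability at least $1-m\pi_n$ we have $\norm{\xbar_ie}\leq\delta\norm{\xbar_i}$ for all $i$.

Suppose that this holds and that $\xbar_i\in\Cc_i$.
Then $\xbar_i=\sum_{l\leq k+1}\alpha_lc_l+b$, where the $\alpha_l$ are convex weights and $\norm{b}\leq(T+1)\epsilon$.
In particular $\norm{\xbar_i}\leq2L$, so $\norm{\xbar_ie}\leq\epsilon$.
Since $Ue=0$, we have $\xbar_ie=\alpha_{k+1}S_i\zeta+be$.
Therefore $\alpha_{k+1}\leq(T+2)\epsilon/s_0$.
Put $w_{t_l}:=\alpha_l$ for $l<k$, and $w_{t_k}:=\alpha_k+\alpha_{k+1}$. Then
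\[
\Big\Vert\xbar_i-\sum_{l\leq k}w_{t_l}c_l\Big\Vert\leq\alpha_{k+1}\norm{c_{k+1}-c_k}+\norm{b}\leq\eta.
\]
If $\varphi(\xbar)<+\infty$, this applies to every block and defines the required $w\in\Wc$.
The total failure probability is at most $(JT^2+m)\pi_n$.
This is at most $\eta$ when $n\geq C\log(2J)$, for a constant $C$ that does not depend on $J$, on $n$, or on the method.
\hfill$\square$

\end{document}
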